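# On the directional derivatives and generalized Jacobians of the weighted k-norm related proximal mappings

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the metric projectors over the epigraph and the ball of the weighted vector k-norm, and the proximal mapping of this norm, for arbitrary nonincreasing nonnegative weights. Wu, Ding, Sun and Toh treated unit weights, using $O(n\log n+k(n-k+1))$ operations for one directional derivative, and left general weights open. We show that, once the base point has been sorted and its image computed, a directional derivative of any of the three mappings can be evaluated deterministically in $O(n+\log N)$ exact real operations. Here $N$ is the cardinality of the B-subdifferential at the base point. For every weight vector and every base point, this order is optimal for algebraic computation trees. The cost is $O(n)$ except possibly on the boundary of the epigraph or ball, and it is $O(n)$ everywhere for unit weights. We also characterize the points of differentiability. Finally, at points outside the epigraph or ball, we prove that the Clarke generalized Jacobian of the projector has extension complexity exponential in the degree of degeneracy, apart from one explicit case in which it is a cube.

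**Key Words:** Moreau-Yosida regularization, ordered weighted $\ell_1$ norm, metric projector, directional derivative, generalized Jacobian

**AMS subject classifications:** 90C25, 49J52, 65K05, 68Q25

## 1 Introduction

This paper is concerned with the second order behaviour of the Moreau-Yosida regularization of the weighted vector k-norm and of the indicator functions of its epigraph and ball. Fix $\omega_1\ge\dots\ge\omega_n\ge0$ with $\omega_1>0$, and $r>0$. Put
$$f(z):=\sum_{i=1}^n\omega_i|z|^\downarrow_i,\qquad \mathcal K:=\{(t,z)\mid f(z)\le t\},\qquad \mathcal B:=\{z\mid f(z)\le r\}.$$
The integer $k$ is the number of positive weights. If these all equal one, we speak of *unit weights*, and $f$ is the vector k-norm. The gradient of a Moreau-Yosida regularization is the identity minus the proximal mapping. Our objects are therefore the derivatives of $\Pi_{\mathcal K}$, $\Pi_{\mathcal B}$ and
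$$\mathrm{Prox}_f(x):=\arg\min_y\{f(y)+\tfrac12\|y-x\|^2\}.$$

Applied to singular values, $f$ gives the weighted Ky Fan norms of matrix optimization. In statistics it is known as the sorted, or ordered weighted, $\ell_1$ norm [4, 24]. In both settings, Newton-type methods and sensitivity analysis require derivatives of these three mappings.

For unit weights, Wu, Ding, Sun and Toh [22, Theorems 5.1 and 5.2] described the directional derivative and the differentiability of $\Pi_{\mathcal K}$, with parallel results for the other two mappings. For the two projectors, their algorithms sort the data and search a grid of index pairs, at a cost of $O(n\log n+k(n-k+1))$ per direction. General weights are proposed for further research in [22, Section 7].

Later work has mostly addressed the mappings themselves. For the top-k-sum constraint, Roth and Cui [19] and Luxenberg et al. [16] project in $O(n)$ operations after sorting. Pan and Yan [18] avoid sorting and report empirically linear running times. For general weights, Davis [7] computes $\Pi_{\mathcal B}$ in $O(n\log n)$ operations, and root-finding methods are given in [13, 23, 24]. Lim and Wright [14] project onto the dual ball, and hence evaluate $\mathrm{Prox}_f$, in $O(n\log d)$ operations when there are $d\ge2$ distinct weights. The faces of the dual ball are studied in [20]. Computable substitutes for the Clarke generalized Jacobians of $\mathrm{Prox}_f$ and $\Pi_{\mathcal B}$ are constructed in [15] and [13].

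Our main result, Theorem 4.1, determines the cost of a directional derivative of $\Pi_{\mathcal K}$ for each weight vector and each preprocessed base point. It is
$$\Theta\big(n+\log|\partial_B\Pi_{\mathcal K}(t,x)|\big).$$
The upper bound is deterministic and counts exact real operations. The lower bound holds for algebraic computation trees, even if they are randomized without error. At a point outside $\mathcal K$ the cost is linear, whatever the weights and however degenerate the point. Theorem 4.2 characterizes differentiability and gives the B-subdifferential outside $\mathcal K$. Theorem 5.1 shows that, outside $\mathcal K$ and apart from one explicit case, every exact linear description of the Clarke generalized Jacobian has size exponential in the degree of degeneracy.

The algorithm builds on the cumulative sum diagram of isotonic regression [2], the monotone merging of coordinates used in [7], and prune-and-search [3, 17]. For sorted data and distinct weights, the underlying geometry is that of points lying above a convex polygon, for which a linear time convex hull algorithm is known [1]. Here the data cannot be sorted within the time allowed. The main step is to find, without sorting, an approximate median of the parameter values at which coordinates merge.

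Section 2 collects standard tools and describes the critical cones. Section 3 gives the linear time projection onto these cones. Sections 4 and 5 treat the epigraph, and Section 6 treats the ball and the proximal mapping. Section 7 lists some remaining questions.

**Notation.** We write $[n]=\{1,\dots,n\}$ and $a_+=\max\{a,0\}$. The vector $|z|^\downarrow$ lists the absolute values of the components of $z$ in nonincreasing order, and $e$ is the vector of ones. Every vector in $\mathbb R^n$ is given an $(n+1)$-st component equal to zero. The B-subdifferential $\partial_B\Phi(x)$ is the set of limits at $x$ of Jacobians of $\Phi$. Its convex hull $\partial\Phi(x)$ is the Clarke generalized Jacobian. An arithmetic operation, a comparison, a memory access and the output of one real number each have unit cost.

## 2 Preliminaries

### 2.1 Selection and polyhedral projectors

A set of numbers can be split at a prescribed rank in linear time [3]. Breakpoint searching finds the unique root of a monotone sum of $m$ terms of the form $a(\tau-b)_+$ or $-a(b-\tau)_+$, $a>0$, in $O(m)$ operations [5]. We also need multiple selection (cf. [8]).

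**Lemma 2.1** *A list of $b$ numbers can be divided into classes of prescribed sizes $n_1,\dots,n_q$, with no member of a class smaller than a member of a later class, in $O\big(b+\log(b!/\prod_i n_i!)\big)$ operations.*

*Proof.* Split recursively at medians, and stop on parts contained in one class. At depth $h$, at most $\min\{n_i,2\lceil b/2^h\rceil\}$ members of class $i$ lie in unfinished parts. The cost is thus $O(b+\sum n_i\log(b/n_i))$. Now use $b\log b\le\log b!+O(b)$ and $n_i!\le n_i^{n_i}$. □

**Proposition 2.1** *Let $\mathcal S$ be a nonempty polyhedron and $\bar x=\Pi_{\mathcal S}(x)$. Let $\mathcal Q=\mathcal T_{\mathcal S}(\bar x)\cap(x-\bar x)^\perp$ be the critical cone, where $\mathcal T_{\mathcal S}$ denotes the tangent cone. Then $\Pi_{\mathcal S}(x+h)=\bar x+\Pi_{\mathcal Q}(h)$ for all small $h$. The set $\partial_B\Pi_{\mathcal S}(x)$ consists of the orthogonal projectors onto the spans of the faces of $\mathcal Q$. In particular, $\Pi_{\mathcal S}$ is differentiable at $x$ if and only if $\mathcal Q$ is a subspace.*

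The first assertion is classical; see [11] and [9, Section 4.1]. For the others, let $F$ range over the nonempty faces of $\mathcal Q$. The cones $F+(\mathcal Q^\circ\cap F^\perp)$ are full-dimensional and cover the space. On each of them $\Pi_{\mathcal Q}$ is the projector onto $\operatorname{span}F$, and distinct faces have distinct spans.

An *algebraic computation tree* uses arbitrary real constants, the four arithmetic operations and three-way sign tests.

**Lemma 2.2** *Let $\mathcal Q$ be a polyhedral cone with $N$ nonempty faces. For every probability distribution on algebraic computation trees that compute $\Pi_{\mathcal Q}$, some input requires at least $\log_3N$ tests in expectation.*

*Proof.* Choose a face $F$ uniformly, and then an input uniformly from a ball in $F+(\mathcal Q^\circ\cap F^\perp)$. Fix a correct tree. Each leaf outputs one rational mapping. If the leaf is reached with positive probability given $F$, this mapping is the projector onto $\operatorname{span}F$. So the leaf determines $F$ almost surely and has entropy at least $\log N$. The average number of ternary tests is therefore at least $\log_3N$. Average over the trees. □

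### 2.2 The weighted k-norm function

Let $\mu\in\partial f(y)$. Then $\langle\mu,y\rangle=f(y)\ge\langle|\mu|^\downarrow,|y|^\downarrow\rangle$. By the equality case of the rearrangement inequality, one signed permutation brings both vectors to the form $y=|y|^\downarrow$, $\mu=|\mu|^\downarrow$. We then call $(y,\mu)$ a *sorted pair*. Define
$$\mathcal C(y,\mu):=\{d\mid f'(y;d)=\langle\mu,d\rangle\},\qquad s_j:=\sum_{i\le j}(\omega_i-\mu_i)\ge0 .$$

For $j\in[n]$, the *link* between $j$ and $j+1$ is called

- *open* if $y_j>y_{j+1}$;
- *rigid* if $y_j=y_{j+1}$ and $s_j>0$;
- *free* if $y_j=y_{j+1}$, $s_j=0$ and $\mu_j=\mu_{j+1}$;
- *degenerate* if $y_j=y_{j+1}$, $s_j=0$ and $\mu_j>\mu_{j+1}$.

Cutting $[n+1]$ at the open links gives the *blocks*. Cutting also at the degenerate links gives the *layers*. At a free link we have $\omega_j+s_{j-1}=\mu_j=\mu_{j+1}=\omega_{j+1}-s_{j+1}$, so $s_{j-1}=s_{j+1}=0$. Hence the links inside a layer are all rigid or all free, and we name the layer accordingly. Singletons count as rigid.

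An *atom* is a rigid layer or a single index of a free layer. The *ground atom* contains $n+1$, and all other atoms are *proper*. The *degree of degeneracy* is
$$\delta:=\sum_{\text{blocks with at least two layers}}(\text{number of atoms in the block}-1).$$

**Lemma 2.3** *Let $(y,\mu)$ be a sorted pair. Then $d\in\mathcal C(y,\mu)$ if and only if $d$ is constant on every atom and, whenever the layer $L'$ immediately follows $L$ in a block,*
$$d_i\ge d_j\ \ (i\in L,\ j\in L'),\qquad\text{and also }\ d_i\ge-d_j\ \text{ if } n+1\in L'. \tag{1}$$
*This cone is a subspace if and only if $\delta=0$.*

*Proof.* First take $y=0$. Summation by parts gives
$$f(d)-\langle\mu,d\rangle=\sum_{j=1}^ns_j\big(|d|^\downarrow_j-|d|^\downarrow_{j+1}\big)+\langle\mu,|d|^\downarrow-d\rangle .$$
Both terms are nonnegative. The second vanishes exactly when $d_i\ge0$ for $\mu_i>0$ and $|d_i|\ge|d_j|$ for $\mu_i>\mu_j$. This implies (1), so $|d|^\downarrow$ rearranges $|d|$ within layers. If the first term also vanishes, $d$ is constant on rigid layers.

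Conversely, under the stated conditions, $|d|^\downarrow$ arises from $d$ by permutations within free layers and by sign changes in a last free layer. The vector $\mu$ is constant on the former and zero on the latter. Both terms then vanish.

For general $y$ we have $y\in\mathcal C(0,\mu)$, so $s_j=0$ at every open link. Since $f$ is polyhedral, $\mathcal C(y,\mu)$ is the tangent cone of $\mathcal C(0,\mu)$ at $y$. Keeping the equations and the inequalities active at $y$ gives (1).

If $\delta=0$, there are no inequalities. If link $j$ is degenerate, the cone contains the indicator vector of $[j]$ but not its negative. □

To treat the epigraph and the ball together, let $\chi\in\{0,1\}$ and put
$$\mathcal Q_\chi(y,\mu):=\{(\zeta,d)\in\mathbb R\times\mathcal C(y,\mu)\mid\langle\mu,d\rangle=\chi\zeta\}.$$
Whenever $\chi=0$ we assume $y\ne0$.

For $d\in\mathcal C(y,\mu)$, join two indices if they lie in one atom or occur together in an inequality (1) active at $d$. For each connected class $H$ with $n+1\notin H$, let $\xi_H$ be its indicator vector, with the sign reversed at those indices of the last layer where $d$ is negative. Set
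$$P_d:=\sum_H\frac{\xi_H\xi_H^T}{|H|},\qquad J_d:=\begin{pmatrix}1&0\\0&P_d\end{pmatrix}-\frac1{\chi+\|P_d\mu\|^2}\begin{pmatrix}-\chi\\P_d\mu\end{pmatrix}\begin{pmatrix}-\chi\\P_d\mu\end{pmatrix}^T. \tag{2}$$

**Lemma 2.4** *The projectors onto the spans of the faces of $\mathcal C=\mathcal C(y,\mu)$ are the matrices $P_d$. For $\mathcal Q_\chi(y,\mu)$ they are the matrices $J_d$. Each cone has at most $16^\delta$ nonempty faces.*

*Proof.* The equations active at $d$ define the span of the smallest face containing $d$. The vectors $\xi_H$ are an orthogonal basis of this span.

Let $q^*=(1,0)$ if $\chi=1$ and $q^*=(0,y)$ if $\chi=0$. Then $\pm q^*\in\mathbb R\times\mathcal C$ and $\langle q^*,(-\chi,\mu)\rangle\ne0$, so $\mathbb R\times\mathcal C=\mathcal Q_\chi\oplus\mathbb Rq^*$. Thus the faces of $\mathcal Q_\chi$ correspond to the faces $F$ of $\mathcal C$, and their spans are $(\mathbb R\times\operatorname{span}F)\cap(-\chi,\mu)^\perp$. This gives $J_d$.

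At most $2\delta$ atoms occur in (1). For each, record whether it is tied to the preceding layer and whether it is tied to the following one. In the last layer, record instead whether $d_j$ is tied and whether $-d_j$ is tied. These two bits per atom determine the active inequalities. □

## 3 Projections over layered cones

We now project onto $\mathcal C(y,\mu)$ and $\mathcal Q_\chi(y,\mu)$ in linear time. The recursion requires a slightly more general problem.

An *instance* is a finite family of *chains*. A chain is a sequence of at least two layers, and a layer is an unsorted nonempty set of atoms. Atom $i$ carries a mass $a_i>0$ and reals $v_i,w_i$. The value $w_i$ is constant on each layer and decreases strictly from a layer to the next.

For $\rho\in\mathbb R$ put $u=v-\rho w$. Let $z(\rho)$ minimize $\sum a_i(z_i-u_i)^2$ subject to $z_i\ge z_j$ whenever the layer of $j$ follows that of $i$ in a chain. For constants $c_0$ and $c_1\ge0$, the function
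$$\psi(\rho):=c_0-c_1\rho+\sum_ia_iw_iz_i(\rho) \tag{3}$$
is continuous and nonincreasing, because projectors are monotone. We want its root.

For the analysis, number the atoms of each chain layer by layer, and within a layer by decreasing $v_i$, breaking ties by fixed labels. The algorithm never computes this numbering. Each $z_i(\rho)$ is the point nearest to $u_i$ in an interval that depends only on its layer. Hence $z(\rho)$ is nonincreasing in this numbering, and it is the ordinary isotonic regression of $u$.

By [2], $z_i(\rho)$ is therefore the slope, between $Z_{i-1}$ and $Z_i$, of the least concave majorant of the *nodes*
$$Z_j:=\Big(\sum_{i\le j}a_i,\ \sum_{i\le j}a_iu_i\Big),\qquad j=0,1,\dots$$
A node is *exposed* at $\rho$ if it lies on the majorant, and *hidden* otherwise. The *size* $m$ of an instance is its number of inner nodes, that is, nodes other than the ends of chains. There are at most $2m$ atoms.

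### 3.1 A fixed multiplier

**Lemma 3.1** *For a given $\rho$, the vector $z(\rho)$ can be computed in $O(m)$ operations.*

*Proof.* Consider one chain. Let $A$ and $B$ be adjacent unions of consecutive layers, with $A$ first, whose separate regressions $z^A,z^B$ are known. If $\min z^A\ge\max z^B$, concatenation solves $A\cup B$. Otherwise the two majorants are joined by a common tangent. Its slope $\tau$ is the unique root of
$$\sum_{i\in A}a_i(\tau-z_i^A)_+-\sum_{i\in B}a_i(z_i^B-\tau)_+=0. \tag{4}$$
We then solve $A\cup B$ by changing all values $z_i^A<\tau$ and $z_i^B>\tau$ to $\tau$.

Store a solved union as a linked list of unsorted *buckets* of *items*. An item is a set of atoms with a common value, stored with its total mass. No value in a bucket is smaller than a value in a later bucket. The items changed in a merge are united into one item, which forms a new bucket at the junction. Empty buckets are removed.

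Order the layers by nondecreasing cardinality, using a counting sort. When a layer of cardinality $b$ is reached, make it one bucket with $z=u$. Merge it with the adjacent solved union on each side, if there is one. At this time every bucket has at most $b$ items. We claim that a merge changing $p$ items costs $O(b+p)$.

The test $\min z^A\ge\max z^B$ costs $O(b)$. If it fails, try $q=b,2b,4b,\dots$ in turn. On each side, take whole buckets starting at the junction until at least $q$ items, or all items, have been taken. Solve (4) restricted to these $O(q)$ items by breakpoint searching. The root is unique, since the items of values $\min z^A$ and $\max z^B$ are included. Accept it if no omitted term of (4) is nonzero there. This is checked in one more bucket on each side.

An accepted root solves (4). After a rejection, the true root must change an omitted item, since otherwise it would also be the restricted root. It then changes all items taken on that side, so $p\ge q$. The claim follows by summing a geometric series.

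A merge with $p>0$ has $p\ge2$ and lowers the number of items by $p-1$. The total cost is thus linear. The final values are read from the forest of unions. □

**Lemma 3.2** *Every inner node $j$ has a finite* fusion time *$\rho_j$ such that it is hidden exactly when $\rho>\rho_j$. For a given $\sigma$, all the signs of $\rho_j-\sigma$ can be found in $O(m)$ operations.*

*Proof.* For $p<j<q$, the height of $Z_j$ above the chord $Z_pZ_q$ is a fixed positive multiple of the mass-weighted mean of $u$ on $(p,j]$ minus that on $(j,q]$. If these atoms lie in one layer, the height is a nonnegative constant. Otherwise it is a strictly decreasing affine function of $\rho$. The second case occurs when $p,q$ are the ends of the chain. Thus $\rho_j$ is the least of finitely many zeros.

Suppose $\rho$ is none of these zeros, and consider a level set of $z(\rho)$ in a chain. If it lies in one layer, all its nodes are exposed. If it meets two layers, all nodes in its interior are hidden. Level sets of the second kind, and their positions, are found by comparing the minimum of $z$ on each layer with the maximum on the next, and counting the atoms that attain them.

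Apply this at $\sigma-\iota$ and $\sigma+\iota$, where $\iota>0$ is infinitesimal. Lemma 3.1 only compares linear combinations of the $u_i$ with coefficients depending on the masses. It can therefore be run on expressions $\alpha+\beta\iota$, ordered lexicographically. □

### 3.2 Searching for the multiplier

We use two operations on instances. *Cutting* at a node divides its chain in two. *Deleting* a node unites its two adjacent atoms, adding their masses and taking the mass-weighted means of $v$ and $w$. Deletion does not move the other nodes.

After deletions, adjacent atoms have equal $w$ only if they come from one old layer. So atoms of equal $w$ again form layers, numbered in the induced order. If a chain with only one layer arises, then $z=u$ on it. We remove it and absorb its contribution to (3) into $c_0-c_1\rho$.

The following two problems are solved together.

**(R)** Find the root of $\psi$, given that there is exactly one.

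**(S)** Given nonnegative *loads* on the inner nodes of an instance $\mathcal I$, indexed by position, and a number $B>0$ not exceeding their sum, find $\mathrm{Select}(\mathcal I,B)$. This is the least $\sigma$ such that the nodes with $\rho_j\le\sigma$ have total load at least $B$.

Let $\varepsilon>0$ be a sufficiently small absolute constant with $1/\varepsilon$ an integer.

**Subroutine 1: A pivot for an instance $\mathcal I$ of size $m\ge1$.**

**Step 1.** For a node $j$ between two layers, let $\ell_j$ be the value of $\rho$ at which $u_j=u_{j+1}$. For a node inside a layer, let $\ell_j=+\infty$. Let $\sigma_0$ be the $\lceil\varepsilon^2m\rceil$-th smallest $\ell_j$. If at least $m/2$ nodes have $\rho_j\ge\sigma_0$, return $\sigma_0$.

**Step 2.** Call $j$ *reflex* if $\ell_j<\sigma_0$. In forming $\mathcal I_1$ and $\mathcal I_2$ below, omit the chains without a reflex node. Divide the other chains at their reflex nodes into *runs*. Divide each run of $b$ atoms into at most $1/\varepsilon$ consecutive *groups* of at most $\lceil\varepsilon b\rceil$ atoms. The end nodes of groups are the *samples*.

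Each group except the last of its run gives its cardinality as load to its right end. All other nodes have load zero. These loads are local to the subroutine.

Let $\mathcal I_1$ arise by deleting all nodes except the samples, and put
$$\sigma_1:=\min\{\sigma_0,\ \mathrm{Select}(\mathcal I_1,\sqrt\varepsilon\,m)\}.$$
If at least $m/2$ nodes of $\mathcal I$ have $\rho_j\ge\sigma_1$, return $\sigma_1$.

**Step 3.** Call a group *safe* if it has a neighbouring group on each side in its run, and the four ends of these three groups are exposed in $\mathcal I_1$ at $\sigma_1$. Let $\mathcal I_2$ arise from $\mathcal I$ by deleting the interior nodes of the safe groups. Return $\sigma_2:=\mathrm{Select}(\mathcal I_2,m/4)$.

**Lemma 3.3** *Subroutine 1 is well defined and costs $O(m)$ apart from its calls to* Select. *Let $m'$ be the total size of the instances in these calls, and let $\sigma$ be the returned value. Then each of the sets $\{j\mid\rho_j\le\sigma\}$ and $\{j\mid\rho_j\ge\sigma\}$ has at least $m'+\varepsilon^2m$ elements.*

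*Proof.* The numbers $\ell_j$ require only the extreme values of $v$ in each layer. Every layer lies in one run, so forming the groups takes at most $1/\varepsilon$ selections per layer. Together with Lemma 3.2, this proves the cost bound. In the rest of the proof, the constants in $O(\cdot)$ do not depend on $\varepsilon$.

*Return in Step 1.* Here $\sigma_0$ is finite and $m'=0$. The assertion follows from $\rho_j\le\ell_j$.

Suppose that Step 1 does not return. There are fewer than $\varepsilon^2m$ reflex nodes, and hence at most $2\varepsilon^2m$ runs. Thus $\mathcal I_1$ has size at most $2\varepsilon m$, and
$$\text{a bounded number of groups from each run contain }O(\varepsilon m)\text{ atoms in total.} \tag{5}$$

For $\rho\le\sigma_0$, the nodes of each run form a concave arc. The same is true of each omitted chain, which therefore has no hidden node. More than $m/2$ nodes have $\rho_j<\sigma_0$, and all of them lie in the retained chains. By (5), the total load is at least $m/2-O(\varepsilon m)$. Both calls to Select are therefore well defined.

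If two nodes of a concave arc are exposed, so are all nodes between them. Hence, for $\rho\le\sigma_0$, the exposed nodes of a run are consecutive in each of $\mathcal I,\mathcal I_1,\mathcal I_2$. Let $L(\rho),L_1(\rho),L_2(\rho)$ be the total loads of the hidden nodes in these instances, and let $H(\rho)$ be the number of hidden nodes of $\mathcal I$. Deleting nodes can only lower the majorant. Also, at most two groups in a run have both exposed and hidden nodes. By (5),
$$L_1(\rho)\le L_2(\rho)\le L(\rho),\qquad |H(\rho)-L(\rho)|=O(\varepsilon m)\qquad(\rho\le\sigma_0). \tag{6}$$

*Return in Step 2.* Since Step 1 did not return, $\sigma_1<\sigma_0$. Applying (6) just above $\sigma_1$ shows that at least $(\sqrt\varepsilon-O(\varepsilon))m$ nodes have $\rho_j\le\sigma_1$. At least $m/2$ have $\rho_j\ge\sigma_1$. Since $m'\le2\varepsilon m$, the assertion holds for small $\varepsilon$.

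*Return in Step 3.* Now $H(\sigma_1)>m/2$ and $L_1(\sigma_1)<\sqrt\varepsilon\,m$. In each run, at most three unsafe groups have a right end exposed in $\mathcal I_1$ at $\sigma_1$. By (5), the unsafe groups contain $O(\sqrt\varepsilon\,m)$ atoms, so $m'=O(\sqrt\varepsilon\,m)$. We claim that
$$L(\rho)\le L_2(\rho)+O(\varepsilon m)\qquad(\rho\le\sigma_1). \tag{7}$$

Fix such a $\rho$. Let $s^-<s<s^+$ be consecutive samples of one run, all exposed in $\mathcal I_2$. By (5), it suffices to prove that $s$ is exposed in $\mathcal I$. Take a line $\Lambda$ supporting the concave arc of this run at $Z_s$. The majorant of $\mathcal I_2$ passes through $Z_{s^-},Z_s,Z_{s^+}$. By concavity it lies on or below $\Lambda$ outside $[s^-,s^+]$. It remains to consider a node $p$ of the same chain that is interior to a safe group in another run.

By symmetry assume $p>s$. Let $t_0<t_1$ be the ends of the group preceding that of $p$, so that $t_0\ge s^+$. Concavity of their run places $Z_p$ on or below the line $Z_{t_0}Z_{t_1}$. The nodes $t_0,t_1$ are exposed in $\mathcal I_1$ at $\rho$, because the group is safe and $\rho\le\sigma_1$. The nodes $s,s^+$ are exposed in $\mathcal I_1$ as well. Consequently
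$$\operatorname{slope}(Z_{t_0}Z_{t_1})\le\operatorname{slope}(Z_sZ_{s^+})\le\operatorname{slope}(\Lambda).$$
Since $Z_{t_0}$ is on or below $\Lambda$, so is $Z_p$. Thus $s$ is exposed in $\mathcal I$, and (7) follows.

By (6) and (7), $L_2(\sigma_1)\ge m/2-O(\varepsilon m)\ge m/4$, so $\sigma_2<\sigma_1$. We have $L_2(\sigma_2)<m/4$, while $L_2\ge m/4$ just above $\sigma_2$. Using (6) and (7) again, both sets in the lemma have at least $m/4-O(\varepsilon m)$ elements. This exceeds $m'+\varepsilon^2m$ for small $\varepsilon$. □

**Algorithm 1: Solving (R) or (S).**

**Step 0.** In (R), if no chain remains, solve the affine equation $\psi=0$ and stop.

**Step 1.** Obtain $\sigma$ from Subroutine 1, answering its calls to Select by Algorithm 1. Compare all fusion times with $\sigma$. Decide whether the answer is below, equal to or above $\sigma$. In (R), use the sign of $\psi(\sigma)$. In (S), add up the loads.

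**Step 2.** If the answer equals $\sigma$, stop. If it is above $\sigma$, delete all nodes with $\rho_j\le\sigma$, and in (S) subtract their load from $B$. If it is below $\sigma$, cut at all nodes with $\rho_j\ge\sigma$. Go to Step 0.

**Proposition 3.1** *Algorithm 1 solves (R) and (S) on instances of size $m\ge1$ in $O(m)$ operations in the worst case.*

*Proof.* Deleted nodes are hidden for all $\rho>\sigma$, and cut nodes are exposed for all $\rho<\sigma$. In either case, the majorants and $\psi$ are unchanged on the open half-line containing the answer. The fusion times of the surviving inner nodes lie in that half-line, so they are unchanged too. Thus (S) keeps its answer. In (R), the new $\psi$ is nonincreasing and agrees with the old one near its root, so it has the same unique root.

The united atoms and the new chains are the level sets found in Lemma 3.2. One round therefore costs at most $Cm$, apart from recursion, for an absolute constant $C$. By Lemma 3.3, the recursive instances and the remaining instance have total size at most $(1-\varepsilon^2)m$. Induction bounds the total cost by $Cm/\varepsilon^2$. □

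**Proposition 3.2** *For a sorted pair $(y,\mu)$, the projections onto $\mathcal C(y,\mu)$ and $\mathcal Q_\chi(y,\mu)$ can be computed deterministically in $O(n)$ operations.*

*Proof.* By Lagrange duality, the projection of $(\eta,h)$ onto $\mathcal Q_\chi$ is $(\eta+\chi\rho,\ \Pi_{\mathcal C}(h-\rho\mu))$, where $\rho$ is a root of
$$\psi(\rho)=\langle\mu,\Pi_{\mathcal C}(h-\rho\mu)\rangle-\chi(\eta+\rho).$$
A root exists because the constraints are linear. The function is strictly decreasing. This is clear for $\chi=1$. For $\chi=0$, write $\Pi_{\mathcal C}=\Pi_{\mathbb Ry}+\Pi_{\mathcal C\cap y^\perp}$ and use $\langle\mu,y\rangle>0$.

Give each proper atom $A$ the mass $|A|$, and let $v_A,w_A$ be the means of $h,\mu$ on $A$. Proper atoms in blocks with one layer are unconstrained and contribute an affine term to $\psi$. Every other block not containing $n+1$ is a chain.

If the block containing $n+1$ has at least two layers, remove its ground atom and halve its masses. Then append a mirror copy with data $(-v,-w)$ and with the layers in reverse order. The proper atoms of the last layer, if there are any, have $w=0$; they form one middle layer with their copies. The result is a chain. By uniqueness, its regression is antisymmetric under the reflection. On antisymmetric vectors, its constraints are exactly (1), and the objective and $\sum a_iw_iz_i$ are those of the original block.

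Hence $\psi$ has the form (3). Apply Lemma 3.1 and Proposition 3.1. □

## 4 Projection over the epigraph of the weighted k-norm function

The projector $\Pi_{\mathcal K}$ commutes with signed permutations of $x$, so we assume $x=|x|^\downarrow$. Write $(\bar t,y)=\Pi_{\mathcal K}(t,x)$. If $t<f(x)$, the optimality conditions give
$$\lambda:=\bar t-t>0,\qquad \mu:=(x-y)/\lambda\in\partial f(y),\qquad \bar t=f(y). \tag{8}$$
A signed permutation sorting $y$ and $\mu$ also sorts $x$. It therefore fixes $x$, and hence fixes $y$ and $\mu$. So $(y,\mu)$ is a sorted pair. The critical cone is
$$\{(\zeta,d)\mid f'(y;d)\le\zeta=\langle\mu,d\rangle\}=\mathcal Q_1(y,\mu).$$

If $t=f(x)$, the critical cone is $\mathcal T_1$, where
$$\mathcal T_\chi:=\{(\zeta,d)\mid f'(x;d)\le\chi\zeta\}.$$
In this case we use the blocks and layers of the sorted pair $(x,\omega)$. Counting cardinalities without the index $n+1$, put
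$$M(x):=\prod_{\text{blocks }B}|B|!\ \Big/\prod_{\text{layers }L}|L|!\,.$$
Let $\Gamma$ be the group of signed permutations fixing $x$. We say that $\pi\in\Gamma$ *arranges* $h$ if $\pi h$ is nonnegative where $x$ vanishes and, in each block, no entry of $\pi h$ in a layer is smaller than an entry in a later layer.

**Lemma 4.1** *Let $x=|x|^\downarrow$, with $x\ne0$ if $\chi=0$. A permutation $\pi\in\Gamma$ arranging $h$ can be found in $O(n+\log M(x))$ operations. If $\langle\omega,\pi h\rangle\le\chi\eta$, then $(\eta,h)\in\mathcal T_\chi$. Otherwise*
$$\Pi_{\mathcal T_\chi}(\eta,h)=(\zeta,\pi^{-1}d),\qquad\text{where }(\zeta,d)=\Pi_{\mathcal Q_\chi(x,\omega)}(\eta,\pi h). \tag{9}$$
*The cone $\mathcal T_\chi$ has at least $M(x)$ facets.*

*Proof.* The cost follows from Lemma 2.1. Let $d^*$ arise from $d$ by taking absolute values where $x$ vanishes and then sorting each block in nonincreasing order. For small $\tau>0$ we have $|x+\tau d|^\downarrow=x+\tau d^*$. Hence
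$$f'(x;d)=\langle\omega,d^*\rangle=\max_{\pi'\in\Gamma}\langle\pi'\omega,d\rangle .$$
The vectors $\pi h$ and $h^*$ differ by a permutation within layers. Such a permutation preserves $\omega$ and $\mathcal Q_\chi(x,\omega)$, and $\Gamma$ preserves $\mathcal T_\chi$. We may therefore assume $h=h^*$ and $\pi=I$. The membership test is then immediate.

If the test fails, the projection $(\zeta,d)$ lies on the boundary of $\mathcal T_\chi$. The point $(\zeta,d^*)$ is feasible and at least as close to $(\eta,h)$, so $d=d^*$. Thus $f'(x;d)=\langle\omega,d\rangle=\chi\zeta$, and $(\zeta,d)\in\mathcal Q_\chi(x,\omega)\subseteq\mathcal T_\chi$. This proves (9).

The cone $\mathcal T_\chi$ is full-dimensional and is defined by the inequalities $\langle\pi'\omega,d\rangle\le\chi\zeta$, $\pi'\in\Gamma$. One of them defines a facet, so by symmetry all of them do. Their normals have equal length, and at least $M(x)$ of them are distinct. □

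**Theorem 4.1** *Let $\omega_1\ge\dots\ge\omega_n\ge0$ with $\omega_1>0$. Suppose that $(t,x)$, with $x=|x|^\downarrow$, and its projection $(\bar t,y)$ are given. Put $N=|\partial_B\Pi_{\mathcal K}(t,x)|$. For any direction $(\eta,h)$, the derivative $D=\Pi_{\mathcal K}'((t,x);(\eta,h))$ is as follows.*

(i) *If $t>f(x)$, then $D=(\eta,h)$.*

(ii) *If $t<f(x)$, then $D=\Pi_{\mathcal Q_1(y,\mu)}(\eta,h)$, with $\mu$ as in (8). It can be computed in $O(n)$ operations.*

(iii) *If $t=f(x)$, then $D=\Pi_{\mathcal T_1}(\eta,h)$, as given by Lemma 4.1. It can be computed in $O(n+\log M(x))$ operations.*

*In all cases the algorithm is deterministic and costs $O(n+\log N)$ in the worst case. Conversely, every algebraic computation tree for $(\eta,h)\mapsto D$ costs $\Omega(n+\log N)$ on some direction, even if it depends on $\omega$ and $(t,x)$. The same bound holds for the expected cost of a randomized tree that is always correct.*

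*Proof.* The formulas follow from Proposition 2.1. The costs follow from Proposition 3.2 and Lemma 4.1, which also gives $M(x)\le N$ in case (iii). The critical cone has $N$ nonempty faces, so Lemma 2.2 gives the lower bound $\log_3N$. Writing the output costs $n+1$. □

For unit weights, $M(x)\le2^n$, so every directional derivative costs $O(n)$. For strictly decreasing weights, $M(0)=n!$, so the logarithmic term cannot be dropped.

Since $\mathcal K$ is a cone, case (iii) at the origin computes $\Pi_{\mathcal K}$ itself. The preprocessing assumed in the theorem therefore costs $O(n\log n)$, once for each base point.

**Theorem 4.2** *Let $x=|x|^\downarrow$ and $(\bar t,y)=\Pi_{\mathcal K}(t,x)$. The projector $\Pi_{\mathcal K}$ is differentiable at $(t,x)$ if and only if one of the following holds:*

(i) *$t>f(x)$;*

(ii) *$t<f(x)$ and, with $\lambda=\bar t-t$,*
$$\sum_{i\le j}(x_i-y_i)<\lambda\sum_{i\le j}\omega_i\quad\text{for every } j\in[n]\text{ with } x_j>x_{j+1}\text{ and } y_j=y_{j+1}. \tag{10}$$

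*Whenever $t<f(x)$, we have $\partial_B\Pi_{\mathcal K}(t,x)=\{J_d\mid d\in\mathcal C(y,\mu)\}$, with $\chi=1$ in (2).*

*Proof.* Interior points of $\mathcal K$ are clear. If $t=f(x)$, the critical cone contains $(1,0)$ but not $(-1,0)$, so it is not a subspace.

Let $t<f(x)$. When $y_j=y_{j+1}$, the inequality $x_j>x_{j+1}$ is equivalent to $\mu_j>\mu_{j+1}$. Thus (10) says that no link is degenerate. Now apply Proposition 2.1 and Lemmas 2.3 and 2.4. □

**Remark 4.1** For unit weights, (10) also holds whenever $t<f(x)$ and $y_k>y_{k+1}$. This case should be added to the list in Theorem 5.2 of the 2011 version of [22]. An example is $n=2$, $k=1$ and $(t,x)=(0,(4,1))$, whose projection is $(2,(2,1))$.

## 5 The Clarke generalized Jacobian

Outside $\mathcal K$, the polytope $\partial\Pi_{\mathcal K}(t,x)$ is a single point exactly when $\delta=0$. We now determine how its complexity grows with $\delta$.

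The *extension complexity* $\mathrm{xc}(\mathcal P)$ is the least number of inequalities in a linear system whose solution set maps affinely onto $\mathcal P$. It is at most the number of vertices of $\mathcal P$, and it does not increase on passing to faces or affine images. The correlation polytope $\mathrm{COR}(m)=\operatorname{conv}\{zz^T\mid z\in\{0,1\}^m\}$ has exponential extension complexity [10]. For $m\ge1$ it is at least $1.5^m$ [12].

**Lemma 5.1** *Let $m\ge1$. If an affine image of a face of a polytope $\mathcal P$ equals $\operatorname{conv}\{\kappa_zzz^T\mid z\in\{0,1\}^m\}$ with all $\kappa_z>0$, then $\mathrm{xc}(\mathcal P)\ge1.5^{m-1}-1$.*

*Proof.* Assume $m\ge2$. Homogenizing a linear description adds one inequality and gives the cone generated by the matrices $zz^T$. The equations $W_{mm}=1$ and $W_{im}=W_{ii}$, $i<m$, cut a copy of $\mathrm{COR}(m-1)$ out of this cone, as in [6]. □

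Fix a sorted pair $(y,\mu)$, and let $\mathcal J$ be the convex hull of the matrices $J_d$. For a proper atom $A$, let $e_A$ be its indicator vector divided by $|A|$. For the ground atom put $e_A=0$. Set
$$\gamma:=\chi+\sum_A|A|\,\langle e_A,\mu\rangle^2 .$$

We call the pair *resonant* if all of the following hold:

- there is exactly one degenerate link;
- neither of its two layers contains $n+1$;
- one of these layers is a single atom $A$ with $|A|\Delta^2=\gamma$, where $\Delta$ is the difference between the means of $\mu$ on the two layers.

A *star* at a degenerate link consists of one atom, its *centre*, in one of the two layers, and a nonempty set of proper atoms, its *leaves*, in the other. The ground atom may be a centre only if it is a whole layer. The *width* of a link is the largest possible number of leaves.

Each leaf $i$ gives an inequality $\langle\nu_i,d\rangle\ge0$ of (1). Here $\nu_i=e_A-e_{A'}$, where $A,A'$ are the leaf and the centre in the order of their layers. The number $\Delta_i:=\langle\nu_i,\mu\rangle$ is positive and constant on a star. The Gram matrix of the $\nu_i$ of one star is $bI+c\,ee^T$, where $b=\|e_{\rm leaf}\|^2$ and $c=\|e_{\rm centre}\|^2$.

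**Lemma 5.2** *Take stars at distinct links. Assume that they have no common atom, or that there are two stars whose only common atom is a whole layer. Then the matrix*
$$G_{ij}:=\langle\nu_i,\nu_j\rangle-\Delta_i\Delta_j/\gamma,$$
*indexed by their inequalities, is positive definite. For an index set $S$, let $X_S$ be $(G_{SS})^{-1}$ padded with zeros. Then $\operatorname{conv}\{X_S\}$ is affinely isomorphic to a face of $\mathcal J$. The condition $i\in S$ defines a face of it.*

*Proof.* Assign positive numbers, strictly decreasing along each block, to the degenerate links. There are two exceptions: links whose stars share an atom get the same number, and a link whose star contains the ground atom gets zero. Give the atoms of a star the number of its link. Give every other proper atom a positive value strictly below the number of the preceding degenerate link of its block and strictly above that of the following one, where these exist. At the resulting point $d^0\in\mathcal C$, exactly the inequalities of the stars are active.

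The stars form a forest, so the $\nu_i$ are linearly independent. Let $g$ be the projection of $\mu$ onto $\operatorname{span}\mathcal C$, which is the span of the vectors $e_A$. Then $\gamma=\|(-\chi,g)\|^2$. The vector $q^*$ of Lemma 2.4 is orthogonal to every $(0,\nu_i)$ but not to $(-\chi,g)$. Hence the projections $\tilde\nu_i$ of $(0,\nu_i)$ onto $\operatorname{span}\mathcal Q_\chi$ are independent, and their Gram matrix is $G$.

Choose $q^0\in\mathcal Q_\chi\cap((0,d^0)+\mathbb Rq^*)$. The faces of $\mathcal Q_\chi$ containing $q^0$ correspond to all the sets $S$. Their projectors are $J^S=J^\emptyset-VX_SV^T$, where $V$ has the columns $\tilde\nu_i$. These are precisely the matrices $J_d$ that maximize $\langle q^0,J_dq^0\rangle$, and $X\mapsto VXV^T$ is injective. Finally, $\langle\tilde\nu_i,J^S\tilde\nu_i\rangle\ge0$, with equality exactly when $i\in S$. □

Polytopes of padded inverses also occur in quadratic optimization with indicator variables [21].

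**Theorem 5.1** *Let $x=|x|^\downarrow$ and $t<f(x)$. Let $(y,\mu)$ be given by (8), with degree of degeneracy $\delta$, and take $\chi=1$. If the pair is resonant, then $\partial\Pi_{\mathcal K}(t,x)$ is affinely isomorphic to $[0,1]^\delta$. Otherwise*
$$1.5^{\lfloor\delta/36\rfloor-1}-1\ \le\ \mathrm{xc}\big(\partial\Pi_{\mathcal K}(t,x)\big)\ \le\ 16^\delta .$$

*Proof.* We prove the assertions for $\mathcal J$ with either value of $\chi$. Write $z$ for the indicator vector of $S$.

In the resonant case, one star with $\delta$ leaves contains all the inequalities, and $G=bI$. Thus $\mathcal J$ is isomorphic to the convex hull of the matrices $\operatorname{Diag}(z)/b$, which is a cube.

Assume that the pair is not resonant. The upper bound follows from Lemma 2.4. For the lower bound, we may assume $m:=\lfloor\delta/36\rfloor\ge1$. We verify the hypothesis of Lemma 5.1 in two cases.

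**Case 1: some link has width greater than $\delta/36$.** Take a star with $m$ leaves in a layer attaining this width. This layer is free and has at least one more proper atom. We have $G=I+\theta ee^T$ with $\theta=c-\Delta^2/\gamma$, and
$$X_S=\operatorname{Diag}(z)-\theta\kappa_zzz^T,\qquad X_Se=\kappa_zz,\qquad \kappa_z=(1+\theta|S|)^{-1}>0. \tag{11}$$
If $\theta\ne0$, the off-diagonal entries and the row sums of $X_S$ determine $\kappa_zzz^T$ linearly, as required.

Suppose $\theta=0$, that is, $c\gamma=\Delta^2$. Then the centre is proper. It is a whole layer, since otherwise $c=1$ and the earlier layer contains two indices at which $\mu\ge\Delta$, giving $\gamma\ge2\Delta^2$.

Moreover, the layer of the leaves does not contain $n+1$. If it did, $\Delta$ would be the mean of $\mu$ on the centre, and the centre alone would contribute $\Delta^2/c$ to $\gamma$. But $\gamma$ has another positive term, coming from $\chi=1$ or from the first block when $y\ne0$.

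Since the pair is not resonant, there is a second degenerate link. Choose a one-leaf star there that avoids the $m$ leaves, and index its inequality by $0$. Lemma 5.2 applies to the two stars. The products $\langle\nu_i,\nu_0\rangle$ all equal $0$ or all equal $-c$. So the entries $G_{i0}$, $i\ne0$, have a common value $\beta<0$.

On the face $0\in S$, the submatrix of $X_S$ belonging to the $m$ leaves is a padded principal inverse of the Schur complement $I-(\beta^2/G_{00})ee^T$. Now (11) applies with a nonzero $\theta$.

**Case 2: all widths are at most $\delta/36$.** A link between layers with $p$ and $q$ atoms has width at least $(p+q-1)/2$. The widths therefore sum to at least $\delta/2$. By taking either the odd-numbered or the even-numbered degenerate links, we obtain disjoint stars with at least $\delta/4$ leaves in total.

A star with one leaf forms one *unit*. In each larger star, pair the leaves into units and discard an unpaired leaf. There are at least $\delta/12$ units. Distribute the stars greedily into two classes whose numbers of units differ by at most $\delta/36$. Each class then has at least $m$ units. Keep exactly $m$ in each, and discard the other leaves.

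Let $Y_S$ be the padded principal inverse of the Gram matrix of the $\nu_i$. It is block diagonal, with one block per star. Put $\boldsymbol\Delta=(\Delta_i)$, $p=Y_S\boldsymbol\Delta$ and $\kappa=(\gamma-\langle\boldsymbol\Delta,p\rangle)^{-1}$. Then $\kappa>0$, since $G$ is positive definite. The Sherman-Morrison formula gives
$$X_S=Y_S+\kappa pp^T,\qquad X_S\boldsymbol\Delta=\gamma\kappa p,\qquad \langle\boldsymbol\Delta,X_S\boldsymbol\Delta\rangle=\gamma^2\kappa-\gamma .$$
Thus $\kappa$, $\kappa p_i$ and, for $i,j$ in different stars, $\kappa p_ip_j$ are affine functions of $X_S$.

On a star $R$ with parameters $b,c,\Delta$, the equations defining $p$ give
$$bp_i=z_i\tau_R,\qquad \tau_R:=\Delta-c\sum_{j\in R}p_j=\frac{\Delta}{1+c|S\cap R|/b}>0. \tag{12}$$
So $z_i\tau_R$ and $(1-z_i)\tau_R$ are affine functions of $(p_j)_{j\in R}$. For $i\in R$ and $j\in R'\ne R$, it follows that
$$\kappa\tau_R\tau_{R'}\big(z_i(1-z_j)+(1-z_i)z_j\big)\quad\text{and}\quad\kappa\tau_R\tau_{R'}\big(z_iz_j+(1-z_i)(1-z_j)\big)$$
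are nonnegative affine functions of $X_S$. Hence each of the conditions $z_i=z_j$ and $z_i=1-z_j$ defines a face.

For $l\in[m]$, let $i_l$ and $j_l$ be the first leaves of the $l$-th units of the two classes. Let $i_l'$ and $j_l'$ be their second leaves, where present. Impose
$$z_{i_l}=z_{j_l},\qquad z_{i_l'}=1-z_{j_l},\qquad z_{j_l'}=1-z_{i_l}.$$
The sets $S$ on this face are indexed by $\hat z\in\{0,1\}^m$, with $\hat z_l=z_{i_l}$.

On this face $|S\cap R|$ is constant for a paired star. For a one-leaf star it equals $1$ whenever its leaf is in $S$. By (12), $p_{i_l}=\alpha_l\hat z_l$ and $p_{j_l}=\beta_l\hat z_l$ for positive constants $\alpha_l,\beta_l$. Therefore
$$(X_S)_{i_lj_h}/(\alpha_l\beta_h)=\kappa\hat z_l\hat z_h\qquad(l,h\in[m]),$$
and Lemma 5.1 applies. □

**Remark 5.1** Resonance occurs for unit weights. Let $2\le k<n$ and $a=n-k+1$. Take $y=e$ and $\mu=(1,\dots,1,1/a,\dots,1/a)$ with $k-1$ ones, and put $(t,x)=(k-1,y+\mu)$. Then $\delta=k-1$, $a\Delta^2=a-2+1/a$ and $\gamma=k+1/a$. The Clarke generalized Jacobian is thus a cube for $n=2k+1$, while for $n=2k+2$ its extension complexity is $2^{\Theta(k)}$.

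## 6 Projection over the ball and the proximal mapping

The preceding sections cover the other two mappings with little further work. Again let $x=|x|^\downarrow$.

**Theorem 6.1** *Let $y=\Pi_{\mathcal B}(x)$ be given.*

(i) *A directional derivative of $\Pi_{\mathcal B}$ at $x$ costs $\Theta(n+\log|\partial_B\Pi_{\mathcal B}(x)|)$, in the sense of Theorem 4.1. The cost is $O(n)$ if $f(x)\ne r$, and $O(n+\log M(x))$ if $f(x)=r$.*

(ii) *The projector is differentiable at $x$ if and only if $f(x)<r$, or $f(x)>r$ and (10) holds with $\lambda=\langle x-y,y\rangle/r$.*

(iii) *If $f(x)>r$, put $\mu=(x-y)/\lambda$. Then $\partial_B\Pi_{\mathcal B}(x)$ consists of the lower right blocks of the matrices $J_d$ with $\chi=0$. The conclusions of Theorem 5.1 hold for $\partial\Pi_{\mathcal B}(x)$, with resonance defined using $\chi=0$.*

*Proof.* Interior points are clear. Otherwise $y\ne0$. The product of $\mathbb R$ with the critical cone is $\mathcal Q_0(y,\mu)$ if $f(x)>r$, and $\mathcal T_0$ if $f(x)=r$. The latter contains $(0,-x)$ but not $(0,x)$. The proofs of Theorems 4.1, 4.2 and 5.1 now apply with $\chi=0$. □

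**Theorem 6.2** *Let $y=\mathrm{Prox}_f(x)$ be given, and put $\mu=x-y$. Then $\mathrm{Prox}_f'(x;h)=\Pi_{\mathcal C(y,\mu)}(h)$, which can be computed deterministically in $O(n)$ operations. Moreover, $\partial_B\mathrm{Prox}_f(x)=\{P_d\mid d\in\mathcal C(y,\mu)\}$, a set of at most $16^n$ matrices. The mapping is differentiable at $x$ if and only if (10) holds with $\lambda=1$.*

*Proof.* By the Moreau decomposition, $\mu$ is the projection of $x$ onto the dual unit ball. The normal cone of that ball at $\mu$ is $\mathcal C(0,\mu)$. The polar of the critical cone is therefore $\mathcal C(0,\mu)+\mathbb Ry=\mathcal C(y,\mu)$. Proposition 2.1 and the Moreau decomposition for cones give
$$\mathrm{Prox}_f(x+h)=y+\Pi_{\mathcal C(y,\mu)}(h)$$
for small $h$. Apply Lemmas 2.3 and 2.4 and Proposition 3.2. □

## 7 Conclusions

We have extended the differentiability results of [22] to all nonincreasing nonnegative weights. We have also found, up to an absolute constant, the cost of a directional derivative at each preprocessed base point. Three questions remain.

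i) The constant in Proposition 3.1 is large, and our bounds concern exact arithmetic. We have not studied practical pivot rules or rounding errors.

ii) Theorem 5.1 concerns points outside $\mathcal K$. On the boundary, the B-subdifferential can have at least $n!$ elements. We do not know whether the extension complexity of its convex hull can reach $2^{\Omega(n\log n)}$.

iii) For weighted Ky Fan norms of matrices, repeated singular values make the critical cones nonpolyhedral in general. An analogue of Theorem 4.1 would need a different measure of complexity.
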